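# The random limit of greedy confidence bands for time series data

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy minimum width envelope algorithm builds a confidence band from $N$ time series by repeatedly removing the series that contributes most to the width. We ask what this band converges to as $N$ grows. For independent series of fixed length $M$, drawn from a positive continuous density with a mild tail bound, we show that it converges in distribution to a *random* band. The limit has the intended coverage $1-\alpha$, but its law has no atoms, and its support contains every bounded band with that coverage, however wide. Vanishing noise of size much larger than $N^{-2}$ produces an asymptotically independent band. We compute the limit law for $M=1$, and for nonsingular Gaussian series as $\alpha\to0$. We also consider a variant that looks $r=o(N)$ observations ahead and has the same time complexity. For nonsingular Gaussian series and $\alpha<1/2$, it converges to the narrowest band if and only if $r\to\infty$, however slowly.

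**Keywords** Confidence band · Minimum width envelope · Greedy algorithm · Consistency · Poisson process

## 1 Introduction

A confidence band summarizes a collection of time series by an upper and a lower curve. Its coverage says how often a new series will be flagged as extreme, and its shape says which series will be flagged. One expects both to settle down when data are plentiful.

Korpela et al. (2014) proposed to remove $K\approx\alpha N$ of the $N$ observed series so that the envelope of the rest is as narrow as possible. They proved that this *minimum width envelope* (MWE) problem is **NP**-hard and gave a fast greedy algorithm for it. They also noticed that two nearly coincident series can block the algorithm on one side. They treated this as an adversarial or special case and found that the algorithm works well in practice. This leaves open what the greedy band estimates when the data are an ordinary random sample.

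It turns out that blocking decides the answer. The algorithm compares the gaps between the two outermost values on each side of the band. A typical gap is of order $1/N$, but among $\alpha N$ gaps a few are of order $1/N^2$. A side that meets such a gap can wait there while a positive fraction of the data is removed elsewhere. The band therefore depends on a few near ties, and no averaging takes place.

As an example, take $M=1$, Laplace data and $\alpha=0.1$. The narrowest interval leaves 5 % in each tail. We show that the greedy interval leaves more than 7.5 % in one of the tails with probability tending to exactly $1/5$.

Our contributions, for fixed $M$ and under assumption (A) below, are:

1. A limit theorem for the whole run of the greedy algorithm (Theorem 1),
2. A proof that the limit has full support and no atoms (Theorem 2), and that it depends on the data at resolution $N^{-2}$ (Corollary 2),
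3. The limit law for $M=1$, and for Gaussian series as $\alpha\to0$ (Theorems 3 and 4), and
4. The exact amount of look-ahead that restores consistency for Gaussian series with $\alpha<1/2$ (Theorem 6).

We first fix notation, then construct the limit and study its properties. After that we turn to look-ahead and control of the family-wise error rate (FWER), and finally to earlier work. Two technical proofs are in the Appendix.

## 2 Problem definition

### 2.1 Bands and their width

The observations $X_1,\dots,X_N\in\mathbb R^M$ are independent with law $F$, and $M$ is fixed. We call the coordinates *columns*. Throughout we assume:

**(A)** $F$ has a continuous density with $0<f(x)\le C(1+|x|)^{-M-\kappa}$ for some $C,\kappa>0$.

This covers nonsingular Gaussian laws, their finite mixtures and multivariate $t$ laws. It implies $f(x)\le C\prod_j(1+|x_j|)^{-1-\kappa/M}$. Hence the marginal densities $f_j$ and the bivariate marginal densities are bounded and continuous. Almost surely no column of the data contains a tie.

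A band is a box with $d=2M$ *sides*. Put $y_s(x)=x_j$ if $s$ is the lower side of column $j$, and $y_s(x)=-x_j$ if it is the upper side. A box and its width are
$$B(u)=\{x: y_s(x)\ge u_s\text{ for all }s\},\qquad U(B(u))=-\sum_s u_s .$$
Convergence of boxes means convergence of $u$. We call $F(B)$ the *mass* of $B$. The *envelope* of a set is the smallest box that contains it. Since $f>0$, for a bounded box $B$ of positive mass and any boxes $B_n$,
$$F(B_n\triangle B)\to0\quad\text{implies}\quad B_n\to B. \tag{1}$$

The *face density* $h_s(u)=-\partial F(B(u))/\partial u_s$ is the integral of $f$ over the face at side $s$. It extends continuously to unbounded boxes of positive mass, with $h_s=0$ when $u_s=-\infty$.

The largest mass of a box of width $w$ is attained, and it is continuous and strictly increasing in $w$. So there is a smallest width $U^*(\alpha)$ of a box of mass $1-\alpha$, and $U^*$ is continuous. Boxes that attain it are *optimal*. By Lagrange's condition, all face densities of an optimal box are equal.

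The empirical measure $F_N$ satisfies the Glivenko–Cantelli theorem,
$$\sup_B|F_N(B)-F(B)|\to0\quad\text{almost surely.} \tag{2}$$
Consequently the optimal value of the MWE problem tends to $U^*(\alpha)$ when $K/N\to\alpha$.

### 2.2 The greedy algorithm

Fix an integer $r\ge1$, and let $S$ be a set of more than $r$ observations. The observation of $S$ with the smallest $y_s$ is *outermost* at $s$. The *gap* at $s$ is the difference between the $(r+1)$th smallest and the smallest value of $y_s$ on $S$. The *score* of an observation is the sum of the gaps at the sides where it is outermost.

The algorithm GREEDY$_r$ starts from the whole sample and repeatedly removes one observation of largest score, until $r$ observations remain. Ties are broken by a fixed order of the sides. We write $B_N(K)$ for the envelope after $K$ removals. For $r=1$ the score is the reduction in width, so GREEDY$_1$ is Algorithm 1 of Korpela et al. (2014).

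The observations that remain after $K$ removals are exactly those in $B_N(K)$. By (2), $F(B_N(K))=1-K/N+o(1)$ uniformly in $K$. The coverage is thus asymptotically correct, and only the shape is in question.

**Problem 1** Find the limit of $B_N(K)$ as $N\to\infty$ and $K/N\to\alpha\in(0,1)$.

In Sects. 3 and 4 the value of $r$ is fixed.

## 3 The limit of the greedy algorithm

### 3.1 Stable sets

A set of more than $r$ observations is *$t$-stable* if all its scores are at most $t$. Deleting other observations cannot lower the score of an observation. Hence a union of $t$-stable sets is $t$-stable. If $S$ has a $t$-stable subset, it has a largest one, which we call its *$t$-core*.

**Lemma 1** *If the algorithm visits a set $S$ that has a $t$-core, then the first $t$-stable set visited from $S$ onwards is this core.*

*Proof* Suppose the current set contains the core. If it is $t$-stable, it equals the core. Otherwise the next observation to be removed has score above $t$. Its score would be above $t$ in every subset too, so it is not in the core. □

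### 3.2 Clusters

Let $\varepsilon=N^{-1-1/r}$. A *cluster* consists of a column $j$ and $r+1$ observations, listed in increasing order of that column. Its *mark* is the range of these observations in column $j$, divided by $\varepsilon$. A *$T$-cluster* is a cluster with mark at most $T$. For $r=1$, it is a pair of series that agree to within $T/N^2$ at one time point.

The limiting object is a Poisson process $\Xi$ of clusters. Its clusters of column $j$ have mark $g>0$ and position $z\in\mathbb R$ with intensity
$$\frac{g^{r-1}}{(r-1)!}\,f_j(z)^{r+1}\,dg\,dz. \tag{3}$$
The $r+1$ points of such a cluster are drawn independently from $F$ conditioned on $x_j=z$. Almost surely $\Xi$ has finitely many $T$-clusters for every $T$, and distinct clusters share neither a mark nor a coordinate value.

**Lemma 2** *For every $T$, the $T$-clusters of the sample converge in distribution, as a finite point process, to those of $\Xi$. With probability tending to one, no two of them share an observation.*

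The proof is in Appendix 8.1. By Skorokhod's representation theorem we can put $\Xi$ and the samples, one for each $N$, on a common space where the following holds almost surely. Relation (2) holds, and for every $T$ that is not a mark of $\Xi$, the $T$-clusters of the sample converge to those of $\Xi$ and are pairwise disjoint for large $N$. We call this *the coupling*, and we only use such values of $T$.

### 3.3 The skeleton

In a finite family of clusters, the cluster that contains the point with the smallest $y_s$ is *outermost* at $s$. A nonempty family is *closed* if, for every side $s$, the outermost cluster at $s$ belongs to the column of $s$. A union of closed families is closed. Let $\operatorname{core}(\mathcal C)$ be the union of all closed subfamilies of $\mathcal C$. It may be empty.

Let $\mathcal C_0$ be the core of the family of all $T$-clusters. While $\mathcal C_i$ is nonempty, delete the outermost cluster with the largest mark, and let $\mathcal C_{i+1}$ be the core of the rest. The envelopes of the nonempty $\mathcal C_i$ form the *$T$-skeleton*. We denote it by $\mathcal B_T^N$ for the sample and by $\mathcal B_T$ for $\Xi$.

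The construction uses finitely many comparisons between distinct clusters, and in $\Xi$ all of them are strict. In the coupling, therefore, $\mathcal B_T^N\to\mathcal B_T$ box by box.

**Lemma 3** *Suppose the $T$-clusters of the sample are pairwise disjoint. Then the union of a closed family of them is $T\varepsilon$-stable, and $\mathcal B_T^N$ consists of the envelopes of the $T\varepsilon$-stable sets visited by the algorithm.*

*Proof* Write "stable" for $T\varepsilon$-stable, and let $\mathcal C(S)$ be the family of $T$-clusters contained in $S$. We claim that $S$ is stable if and only if $\mathcal C(S)$ is closed and has the same envelope as $S$.

If $S$ is stable, the $r+1$ outermost observations at each side form a $T$-cluster of that side's column. This gives one direction. For the converse, the outermost observation at $s$ lies in a $T$-cluster $c\subseteq S$ of the column of $s$. The $r+1$ outermost observations then form a $T$-cluster that meets $c$, so they form $c$. No observation is outermost in two columns, because it would lie in two clusters. Nor is one outermost at both sides of a column, because $|S|\ge2$. The positive scores in $S$ are thus $\varepsilon$ times the marks of the outermost clusters, and the claim follows.

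The same argument shows that a step from a stable set $S$ deletes exactly one member of $\mathcal C(S)$, namely the outermost cluster with the largest mark.

By disjointness, the union of a closed family contains no further $T$-cluster, so it is stable by the claim. Hence $S$ has a $T\varepsilon$-core $S'$ exactly when $\operatorname{core}(\mathcal C(S))$ is nonempty, and in that case $\mathcal C(S')=\operatorname{core}(\mathcal C(S))$. By Lemma 1 and induction, the successive stable sets $S_0,S_1,\dots$ of the run satisfy $\mathcal C(S_i)=\mathcal C_i$. □

The next lemma shows that the skeleton becomes fine as $T$ grows.

**Lemma 4** *Almost surely in the coupling, for every $\delta>0$ there is a $T$ with the following property for all large $N$. Every box $B$ with $F(B)>\delta$ contains a closed family of $T$-clusters of the sample whose envelope has mass at least $F(B)-\delta$.*

*Proof* Take an integer $L\ge4M/\delta$ and cut each column into $L$ intervals of marginal mass $1/L$. A *cell* is a product of $M$ bounded intervals of these partitions. By (3), the interior of each cell almost surely contains a cluster of $\Xi$ of each column. Choose $T$ above the marks of one such cluster for each cell and column. For large $N$, each cell then contains a $T$-cluster of the sample of each column.

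If $F(B)>\delta$, the cells contained in $B$ form a box with at least three layers in every direction. For each side $s$, choose a cell that lies in the outer layer at $s$ and in no other outer layer. In it choose a $T$-cluster of the column of $s$. These $2M$ clusters form a closed family whose envelope contains all the inner cells. At each side we lose marginal mass at most $2/L$, so in total we lose at most $\delta$. □

### 3.4 The limit band

Let $\mathcal B=\bigcup_T\mathcal B_T$, and define
$$\Gamma(\alpha)=\bigcap\{B\in\mathcal B: F(B)>1-\alpha\}.$$
This box is a function of $\Xi$ alone.

**Theorem 1** *Assume (A) and fix $r\ge1$. Almost surely the boxes of $\mathcal B$ and the boxes $\Gamma(\alpha)$ are totally ordered by inclusion, $F(\Gamma(\alpha))=1-\alpha$ for all $\alpha\in(0,1)$, and $\Gamma$ is continuous. The process $\alpha\mapsto B_N(\lfloor\alpha N\rfloor)$ converges in distribution to $\Gamma$, uniformly on compact subsets of $(0,1)$.*

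*Proof* We work in the coupling. By Lemma 3, any two boxes of $\mathcal B$ are limits of envelopes visited in the same runs. They are therefore nested.

Fix $\alpha$ and $\delta<1-\alpha$, and apply Lemma 4 to $B_N(\lfloor\alpha N\rfloor)$. By Lemmas 1 and 3, $\mathcal B_T^N$ contains a box whose mass is within $\delta+o(1)$ of $1-\alpha$. In the limit, $\mathcal B_T$ contains one whose mass is within $\delta$. Hence the masses of the boxes of $\mathcal B$ are dense in $(0,1)$. It follows that $F(\Gamma(\alpha))=1-\alpha$ and that adding the boxes $\Gamma(\alpha)$ preserves the total order. Continuity follows from (1).

Take $B^-,B^+\in\mathcal B$ with $F(B^-)<1-\alpha<F(B^+)$. They are limits of visited envelopes $B_N^-$ and $B_N^+$. Comparing masses gives $B_N^-\subseteq B_N(\lfloor\alpha N\rfloor)\subseteq B_N^+$ for large $N$. By (1), we can take $B^-$ and $B^+$ arbitrarily close to $\Gamma(\alpha)$. This proves convergence for every $\alpha$. The sides are monotone in $\alpha$ and their limits are continuous, so the convergence is locally uniform. □

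In particular, $B_N(K)$ converges in distribution to $\Gamma(\alpha)$ for every data-dependent $K$ with $K/N\to\alpha$ in probability. Calibrating $K$ to the target coverage does not change the limit.

## 4 Properties of the limit band

### 4.1 Support and atoms

**Theorem 2** *Assume (A), fix $r$ and $\alpha$, and let $B$ be any bounded box of mass $1-\alpha$.*

*(a) Every neighbourhood of $B$ contains $\Gamma(\alpha)$ with positive probability.*

*(b) $\Pr(\Gamma(\alpha)=B)=0$.*

*Proof* (a) Let $\eta>0$ be small. With positive probability $\Xi$ has exactly $2M$ clusters of mark at most 1, one for each side, each in the column of its side and with all points within $\eta$ of the centre of that face of $B$. This family is closed, so its envelope $B'$ belongs to $\mathcal B$. Since $\Gamma(\alpha)$ and $B'$ are nested,
$$F(\Gamma(\alpha)\triangle B')=|F(B')-F(B)|\le F(B'\triangle B).$$
The right side tends to zero with $\eta$, and (1) gives the claim.

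(b) We show that a run which approaches $B$ must get caught on a cluster. Let $B=B(u)$, let $B_\eta$ be $B$ with every side moved out by $\eta$, and put $T=\eta^{-3/(2r)}$. Let $H_\eta$ be the event that the $T$-clusters of $\Xi$ have the following properties.

(i) For each side $s$ there is a $T$-cluster $c_s$ of its column whose points satisfy $u_s-\eta<y_s<u_s$ and $y_{s'}>u_{s'}$ for all $s'\ne s$.

(ii) No point of a $T$-cluster lies in $B_\eta$ and satisfies $y_s\le u_s$ for two sides $s$.

(iii) No point of a $T$-cluster has $y_s\in\{u_s,u_s-\eta\}$ for any $s$.

The expected number of candidates for $c_s$ is of order $T^r\eta=\eta^{-1/2}$. The points of $T$-clusters have intensity $O(T^r)$, and the region in (ii) has volume $O(\eta^2)$. Property (iii) holds almost surely. Hence $\Pr(H_\eta)\to1$ as $\eta\to0$, and it suffices to show that $H_\eta$ excludes $\Gamma(\alpha)=B$.

Suppose that both hold in the coupling, and put $K=\lfloor\alpha N\rfloor$. There is an $\eta'\in(0,\eta)$ such that the following is true for large $N$. The $T$-clusters of the sample are disjoint and satisfy (i) and (ii), and none of their points has $|y_s-u_s|\le\eta'$ for any $s$. Also $T\varepsilon<\eta'$, and each side of $B_N(K)$ is within $\eta'$ of the same side of $B$. Measuring time by the number of removals, we conclude:

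(∗) A point of a $T$-cluster that is outermost at $s$ at a time $k\le K$ has $y_s<u_s-\eta'$. At time $K$ no such point is outermost.

Call a side *held* if its gap is at most $T\varepsilon$, so that its $r+1$ outermost observations form a $T$-cluster. By (∗), no side is held at time $K$.

Let $k_0\le K$ be the first time at which the envelope lies in $B_\eta$. For large $N$ we have $k_0\ge1$. The $k_0$th observation removed, say $x$, has $y_s(x)<u_s-\eta$ for some $s$. By (i) and (∗), the points of $c_s$ can be outermost only at $s$, and they are not outermost there while $x$ is present. So $c_s$ is intact at time $k_0$. It is gone by time $K$. Just before its first point is removed, at a time $k_1\in[k_0,K)$, the side $s$ is held.

Now suppose that some side $s$ is held by a cluster $c$ at a time $k\in[k_1,K)$. The points of $c$ lie in $B_\eta$, and they have $y_s<u_s$ by (∗). By (ii) and (∗), none of them is outermost at another side. If the next step leaves $c$ intact, $s$ remains held. Otherwise the step removes the outermost point of $c$, whose score is at most $T\varepsilon$. In that case all scores are at most $T\varepsilon$, so the opposite side is held too. Its cluster differs from $c$, hence is disjoint from $c$ and survives the step.

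By induction some side is held at time $K$, which is a contradiction. □

**Corollary 1** *Assume (A), fix $r$, and let $K/N\to\alpha$. The ratio of the greedy width to the optimal value of the MWE problem converges in distribution to $R=U(\Gamma(\alpha))/U^*(\alpha)$. We have $\Pr(R>x)>0$ for every $x$. If the optimal box is unique, then $R>1$ almost surely.*

*Proof* Boxes of mass $1-\alpha$ can be arbitrarily wide: move one side far out and adjust the opposite side. Now apply Theorems 1 and 2. □

### 4.2 Sensitivity to noise

**Corollary 2** *Assume (A), and let $r=1$ and $K/N\to\alpha$. Put $X_i'=X_i+\delta_NZ_i$, where $\delta_N\to0$ and the $Z_i$ are uniform on $[-1,1]^M$, independent of each other and of the data. If $N^2\delta_N\to0$, the greedy bands of the two samples converge jointly in distribution to the same copy of $\Gamma(\alpha)$. If $N^2\delta_N\to\infty$, they converge to independent copies.*

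*Proof* The proof of Theorem 1 uses only (2) and the conclusions of Lemma 2. Both apply to the perturbed sample, because its densities converge locally uniformly to $f$ and obey the bound in (A) with a common constant. It remains to find the joint limit of the two cluster processes.

The marks change by at most $2N^2\delta_N$, so in the first case the limits coincide. In the second case, apply the argument of Appendix 8.1 to the clusters of both samples together. The new overlaps involve one cluster from each sample. Those with one common index contribute $O(N^3\varepsilon^2)$. Those with the same indices and different columns contribute $O(N^2\varepsilon^2)$. With the same indices and the same column, the two noise values must agree to within $2T\varepsilon$, and the contribution is $O(N^2\varepsilon^2/\delta_N)$. Since $\varepsilon=N^{-2}$, all three tend to zero. The limits are therefore independent. □

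### 4.3 A single time point

**Theorem 3** *Assume (A) with $M=1$, and fix $r$. Let $Q$ be the quantile function and $\Lambda(p,q)=\int_p^qf(Q(w))^r\,dw$. For $0<p<\alpha$, the mass to the left of $\Gamma(\alpha)$ is at most $p$ with probability*
$$\frac{\Lambda(0,p)}{\Lambda(0,p)+\Lambda(1-\alpha+p,1)} .$$

*Proof* Put $a=Q(p)$ and $b=Q(1-\alpha+p)$. Let $c$ be the cluster of $\Xi$ with the smallest mark outside $[a,b]$. By (3), it lies to the left of $a$ with the stated probability. Suppose that it does, and take $T$ above its mark.

For $M=1$ every nonempty family is closed, so clusters are deleted one at a time. When $c$ is deleted, the other outermost cluster, if there is one, has a smaller mark and thus lies in $(a,b)$. So $\mathcal B$ contains an interval with left end below $a$ and right end below $b$. The interval $\Gamma(\alpha)$ is nested with it and has the same mass as $[a,b]$. Its left end is therefore below $a$. By symmetry, its left end is above $a$ when $c$ lies to the right of $b$. □

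For the Laplace density, $f(Q(w))=\min(w,1-w)$. With $r=1$ and $\alpha\le1/2$, the share $\theta$ of the error that falls in the left tail satisfies
$$\Pr(\theta\le x)=\frac{x^2}{x^2+(1-x)^2}.$$
Taking $x=1/4$ and using symmetry gives the example of Sect. 1.

### 4.4 Gaussian time series

Let $p_s(y)=\Pr(y_s(X_1)<y)$. For $\Gamma(\alpha)=B(u)$, the *share* of side $s$ is $\theta_s=p_s(u_s)/\alpha$.

**Theorem 4** *Let $F$ be Gaussian with nonsingular covariance, let $\sigma_s$ be the standard deviation of the column of $s$, and fix $r$. As $\alpha\to0$, the shares converge jointly in distribution to*
$$\frac{(\sigma_s^rE_s)^{1/(r+1)}}{\sum_{i=1}^{d}(\sigma_i^rE_i)^{1/(r+1)}},\qquad s=1,\dots,d,$$
*where $E_1,\dots,E_d$ are independent standard exponential variables.*

*Proof* We first decouple the sides. Replace a position $y$ at side $s$ and a mark $g$ by
$$v=\frac{(p_s(y)/\alpha)^{r+1}}{\sigma_s^r},\qquad m=\frac{g^r\alpha^{r+1}(2\log(1/\alpha))^{r/2}}{(r+1)!}.$$
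At the point with tail mass $p\to0$, the marginal density is asymptotic to $p\sqrt{2\log(1/p)}/\sigma_s$. By (3), the pairs $(v,m)$ at the $d$ sides converge to independent unit-rate Poisson processes on $(0,\infty)^2$.

Fix $A>\max_s\sigma_s^{-r}$ and $m_0$, and let $T$ be the mark that corresponds to $m_0$. The *tail* of side $s$ is the half-space $v\le A$. Its *tail clusters* are the $T$-clusters of its column that lie there. Each tail has mass $O(\alpha)$. Two different tails intersect in mass $o(\alpha)$, because jointly Gaussian variables with correlation below one are tail independent (Sibuya 1960). This has two consequences.

First, a box whose sides have positions $v_s\le A$ has mass $1-\alpha\Psi(v)+o(\alpha)$, where
$$\Psi(v)=\sum_s(\sigma_s^rv_s)^{1/(r+1)}.$$

Second, the points of tail clusters of column $j$ have intensity $(r+1)T^rf_j^rf/r!=O(f/\alpha)$. So with probability tending to one, none of them lies in the tail of another side. On this event, every family of tail clusters with at least one for each side is closed. As long as each side has a tail cluster left, taking cores therefore deletes no tail cluster, and the outermost cluster at each side is one of its tail clusters. The skeleton thus begins with the following *stack process*: order the tail clusters of each side by $v$, and repeatedly delete the one with the largest $m$ among the $d$ leading ones.

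For the limiting Poisson processes, let $V_s(t)$ be the smallest $v$ among the points of side $s$ with $m<t$. As $t$ decreases from $\infty$ to $0$, the vector $V(t)$ increases from $0$ to infinity, jumping in one coordinate at a time. Filling in the jumps by segments gives a path that crosses the surface $\{\Psi=1\}$ at a single point $V^*$. All coordinates of $V^*$ are below $A$.

The states of the limiting stack process lie on this path. As $m_0\to\infty$, they include points arbitrarily close to $V^*$ on both sides of the surface. For small $\alpha$, the corresponding boxes have masses above and below $1-\alpha$, so $\Gamma(\alpha)$ lies between them. Hence the positions of the sides of $\Gamma(\alpha)$ converge in distribution to $V^*$.

It remains to find the law of $V^*$. Almost surely no corner of the path lies on the surface. Given $v$ and $s$, let $t$ be the smallest mark of side $s$ on $(0,v_s)$. It is exponential with rate $v_s$. The path passes through $v$ in direction $s$ exactly when $V_i(t)=v_i$ for all $i\ne s$. By the Mecke formula (Last and Penrose 2017, Chap. 4), crossings in direction $s$ have density
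$$\int_0^\infty v_se^{-tv_s}\prod_{i\ne s}te^{-tv_i}\,dt=\frac{(d-1)!\,v_s}{(\sum_iv_i)^d}$$
in the coordinates $(v_i)_{i\ne s}$ on the surface. Let $n$ be the outer unit normal. Summing over $s$ shows that $V^*$ has density $(d-1)!\,(v\cdot n)/(\sum_iv_i)^d$ with respect to surface measure.

Now write $(E_1,\dots,E_d)=\tau v$ with $\Psi(v)=1$. The surface density of $v$ is $\int_0^\infty e^{-\tau\sum_iv_i}\tau^{d-1}(v\cdot n)\,d\tau$, which is the same function. So $V^*$ is distributed as the point where the ray through $(E_1,\dots,E_d)$ meets the surface. Converting positions back to shares gives the formula. □

For the original algorithm the limiting shares are thus proportional to $\sqrt{\sigma_sE_s}$, whatever the correlations. The Bonferroni band has equal shares. The shares of an optimal box become proportional to $\sigma_s$. Indeed, its face densities are equal, and a side with share $\theta_s$ has face density $(\theta_s+o(1))\,\alpha\sqrt{2\log(1/\alpha)}/\sigma_s$. Besides being random, the greedy band therefore adapts only to the square root of the local scale.

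## 5 Restoring consistency and controlling the FWER

### 5.1 Growing look-ahead

We now let $r=r_N$ grow. The linked lists of Korpela et al. (2014) need only one more pointer for each side, to its $(r+1)$th outermost observation. The pointer advances by one place when an observation at or before it is removed. The running time remains $O(MN\log N+MK)$.

The *profile* of a box $D$ in column $j$ is the function $z\mapsto\int_{D\cap\{x_j=z\}}f$ on the $j$th interval of $D$. A *$t$-group* in column $j$ is a set of $r+1$ observations whose range in that column is at most $t$.

**Lemma 5** *Let $r_N\to\infty$, $r_N=o(N)$ and $0<\lambda_1<\lambda_2$. There are $t_N\to0$ such that, for every fixed column and every fixed box $D$ with nonempty interior, the following hold with probability tending to one.*

*(a) If the profile of $D$ is at most $\lambda_1$, then $D$ contains no $t_N$-group in that column. Here $D$ may be unbounded.*

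*(b) If the profile of $D$ is at least $\lambda_2$, then $D$ contains such a group.*

The proof is in Appendix 8.2. Call a bounded box $B^*$ of positive mass *regular* if there is a $\lambda>0$ such that:

(R1) every neighbourhood of $B^*$ contains a box whose face densities all exceed $\lambda$;

(R2) every box of larger mass than $B^*$ has a face density below $\lambda$.

**Theorem 5** *Assume (A), and let $B^*$ be a regular box of mass $1-\alpha$. If $r_N\to\infty$, $r_N=o(N)$ and $K/N\to\alpha$, then $B_N(K)\to B^*$ in probability.*

*Proof* Fix $\delta\in(0,\alpha)$. By (R1) there are a box $B'$ with $F(B'\triangle B^*)<\delta$ and a number $\lambda_2>\lambda$ that is below all its face densities. Take $t_N$ from Lemma 5 with $\lambda_1=\lambda$. All statements below hold with probability tending to one.

Attach to the outside of each face of $B'$ a slab so thin that its profile, in the column of that face, is at least $\lambda_2$. Choose a $t_N$-group in each slab. In the union of these groups, the $r+1$ outermost observations at each side form the group of that side. The union is thus $t_N$-stable. By Lemma 1 the algorithm visits the $t_N$-core of the sample, and its envelope $D_N$ contains $B'$.

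The vectors $u\in[-\infty,\infty)^d$ with $F(B(u))\ge1-\alpha+\delta$ form a compact set. By (R2), each has a side $s$ with $h_s(u)<\lambda$. If $u_s$ is finite, enlarge that face slightly in all directions. If $u_s=-\infty$, take a remote half-space on that side. In both cases we obtain a box $D$ with profile below $\lambda$. For all $u'$ near $u$ with $u'_s$ finite and all large $N$, it contains the part of $B(u')$ within $t_N$ of side $s$.

Finitely many such neighbourhoods cover the compact set. By Lemma 5(a), none of the corresponding boxes $D$ contains a $t_N$-group in its column. A $t_N$-stable set has such a group at every side, so $F(D_N)<1-\alpha+\delta$.

It follows that $F(D_N\triangle B^*)<3\delta$ and $|F(D_N)-(1-\alpha)|<\delta$. Since $B_N(K)$ and $D_N$ are nested, $F(B_N(K)\triangle B^*)\le4\delta+o(1)$. Now apply (1). □

**Theorem 6** *Let $F$ be Gaussian with nonsingular covariance, and let $\alpha<1/2$. The optimal box $B^*$ is unique. If $r_N=o(N)$ and $K/N\to\alpha$, then $B_N(K)\to B^*$ in probability if and only if $r_N\to\infty$.*

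*Proof* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Ehrhard's inequality (Ehrhard 1983) says that $\Phi^{-1}\circ F$ is concave under Minkowski combinations of convex sets. Hence $\Phi^{-1}(F(B(u)))$ is concave in $u$.

Let $B^*=B(u^*)$ be optimal, with mass above $1/2$ and common face density $\lambda$. We claim that every box $B(u)$ whose face densities are all at least $\lambda$ lies in $B^*$.

Put $u'=\min(u,u^*)$, coordinatewise. Each face of $B(u')$ contains the corresponding face of $B(u)$ or of $B^*$, so $h_s(u')\ge\lambda$ for all $s$. Suppose that $\Delta=u^*-u'$ is nonzero, and let $P(\tau)=F(B(u^*-\tau\Delta))$ for $0\le\tau\le1$. The function $\psi=\Phi^{-1}\circ P$ is positive and concave, with $\psi'>0$. So $P'=\varphi(\psi)\psi'$ is strictly decreasing. However,
$$P'(1)=\sum_s\Delta_sh_s(u')\ge\lambda\sum_s\Delta_s=P'(0).$$
This contradiction proves the claim.

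The claim gives (R2). It also shows that two optimal boxes of the same mass are nested, hence equal. For $\beta\in(\alpha,1/2)$, the optimal box of mass $1-\beta$ has face density above $\lambda$, since otherwise it would contain $B^*$ by the claim. It therefore lies in $B^*$, and by (1) it tends to $B^*$ as $\beta\downarrow\alpha$. This is (R1), so Theorem 5 gives sufficiency.

If $r_N$ does not tend to infinity, it is constant along a subsequence. Along that subsequence the band converges in distribution to a limit without atoms, by Theorems 1 and 2. □

By uniqueness and Corollary 1, the limit of the original greedy band is almost surely wider than the optimum for every nonsingular Gaussian law and every $\alpha<1/2$.

### 5.2 Controlling the FWER

The cost of look-ahead in finite samples follows from a standard exchangeability argument.

**Proposition 1** *Let $X_1,\dots,X_{N+1}$ be independent with any common density, and let $K+r<N$. Then*
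$$\Pr(X_{N+1}\notin B_N(K))\le\frac{K+2M(r+1)}{N+1}.$$

*Proof* Run $K$ steps on all $N+1$ observations. Call an observation *inspected* if it is removed, or if it ends among the $r+1$ outermost at some side. At most $K+2M(r+1)$ observations are inspected. An observation that is among the $r+1$ outermost stays so until it is removed. Hence an uninspected observation affects no score, and it lies in the band computed without it. Exchangeability gives the bound. □

For example, take $r=\lfloor\sqrt N\rfloor$ and $K=\lfloor\alpha(N+1)\rfloor-2M(r+1)$. Whenever $K\ge0$, the FWER averaged over the sample is at most $\alpha$, with no cross-validation. Under the assumptions of Theorem 6, the band also converges to the narrowest one.

## 6 Related work

The MWE problem, the greedy algorithm and the observation that a near tie can block it are due to Korpela et al. (2014). Bands built from sample paths also appear in forecasting (Kolsrud 2007). Exact solvers for the MWE problem were developed by Schüssler and Trede (2016) and Berg et al. (2017). Tatti (2021) gave a $(\sqrt N+1)$-approximation and showed that minimum cuts solve the problem exactly for certain data-dependent values of $K$. These results concern optimization on a given dataset. We know of no earlier limit theorem for the greedy band.

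Korpela et al. (2017) allow a series to leave the band at a few time points. In their experiments a simple columnwise method tends to give narrower bands than the greedy one, including on Gaussian and Cauchy data in the MWE case. Corollary 1 shows that more data do not remove the excess width of the greedy MWE band.

Greedy removal of sampled constraints is used in chance-constrained optimization, where Campi and Garatti (2011) bound the violation probability for general removal rules. The argument behind Proposition 1 is that of statistically equivalent blocks (Tukey 1947) and stable sample compression (Bousquet et al. 2020), and we claim no novelty for it. Such bounds control the mass of a region and do not determine its shape.

Convex hull peeling of a random sample has a deterministic limit (Calder and Smart 2020), in contrast to Theorem 1. The use of spacings of growing order to obtain consistency is familiar from mode estimation (Venter 1967).

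Two ingredients of our proofs are classical. Lemma 1 is the usual link between greedy peeling and the cores of a graph (Matula and Beck 1983), extended to monotone scores by Batagelj and Zaveršnik (2002). Lemma 2 is a variant of the Poisson limit for close pairs (Silverman and Brown 1978). The new step is the skeleton, which recovers the whole run in the limit from these rare events.

## 7 Conclusions

Under (A), the greedy MWE band has the right coverage in large samples, but its shape is set by a Poisson process of near ties and remains random. No fixed amount of look-ahead changes this. For nonsingular Gaussian series and $\alpha<1/2$, any look-ahead that tends to infinity and is $o(N)$ recovers the narrowest band with the same time complexity.

Our limit theorems keep $M$ fixed and give no rates. They also assume continuous data, so they do not cover exact ties caused by rounding. The behaviour of the band when $M$ grows with $N$, and the best choice of $r$ at a given sample size, remain open.

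## 8 Appendix

### 8.1 Proof of Lemma 2

We use Theorem 2 of Arratia et al. (1989) in the following form. Suppose that each of finitely many indicators $I_a$ is independent of the family of indicators outside a neighbourhood $\mathcal N_a\ni a$. Then $(I_a)$ is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_a\sum_{a'\in\mathcal N_a}\mathbb EI_a\,\mathbb EI_{a'},\qquad b_2=\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}\mathbb E[I_aI_{a'}].$$

Partition the space of $T$-clusters into finitely many continuity sets of the limiting intensity. Take one indicator for each column, each set of $r+1$ indices and each part. Two indicators are neighbours if their index sets meet. Each has mean $O(\varepsilon^r)$, and $N^{r+1}\varepsilon^r=1$. Hence $b_1=O(N^{2r+1}\varepsilon^{2r})=O(1/N)$.

The term $b_2$ is the expected number of ordered pairs of distinct $T$-clusters that overlap. To bound it, condition on one common observation.

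Two clusters of the same column involve $k\ge r+2$ observations, all within $T\varepsilon$ of the common one in that column. They contribute $O(N^k\varepsilon^{k-1})=O(N^{-1/r})$.

For clusters of different columns with $k\ge1$ common observations, every further common observation gives a factor $O(\varepsilon^2)$, and every other observation a factor $O(\varepsilon)$. They contribute $O(N^{2r+2-k}\varepsilon^{2r})=O(N^{-k})$. Thus $b_2\to0$, which also proves the disjointness claim.

It remains to identify the mean measure. Write the $j$th coordinates of a cluster as $z+\varepsilon w_i$, where $0=w_0<w_1<\dots<w_r=g$. Write $\xi_i$ for the other coordinates of its $i$th point. In these variables the mean measure has density
$$N(N-1)\cdots(N-r)\,\varepsilon^r\prod_{i=0}^rf(z+\varepsilon w_i,\xi_i).$$
By (A) and dominated convergence, this tends in $L^1$ on $\{g\le T\}$ to $\prod_if(z,\xi_i)$. Integrating out $w_1,\dots,w_{r-1}$ gives the factor $g^{r-1}/(r-1)!$, and we obtain the intensity of $\Xi$. □

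### 8.2 Proof of Lemma 5

Let $\mu=(\lambda_1+\lambda_2)/2$. Choose $\zeta>0$ such that $\rho=1+\zeta$ satisfies $\rho^3\lambda_1<\mu$ and $\rho\mu<(1-\zeta)\lambda_2$. With probability tending to one, the sample lies between Poisson samples of mean sizes $(1-\zeta)N$ and $\rho N$. It suffices to prove (a) for the larger Poisson sample and (b) for the smaller one.

Let $q(x)$ be the probability that a Poisson variable of mean $x$ is at least $r+1$. This is the distribution function of a Gamma$(r+1)$ variable $G$, and it is convex on $[0,r]$. As $r\to\infty$, we have $q(r+1)\to1/2$ and $q((r+1)/\rho)\to0$. The density of $\log G$ is log-concave, hence so is $y\mapsto q(e^y)$. The ratio $q(x/\rho)/q(x)$ is therefore nondecreasing in $x$, and
$$\sup_{0<x\le r+1}\frac{q(x/\rho)}{q(x)}\to0. \tag{4}$$

The function $q(N\mu t)/t$ tends to zero as $t\to0$. For large $N$ it exceeds one at $t=(r+1)/(N\mu)$, because $r=o(N)$. Choose $t_N$ in between with $q(N\mu t_N)=t_N$, and put $x=N\mu t_N\le r+1$. Then $t_N\to0$, and
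$$q(x/\rho)/t_N\to0,\qquad q(\rho x)/t_N\to\infty. \tag{5}$$
The first limit follows from (4). The second follows from (4) when $\rho x\le r+1$, and from $q(\rho x)\ge q(r+1)$ otherwise.

(a) Cover the column by windows of length $\rho t_N$ whose left ends are $\zeta t_N$ apart. Every interval of length $t_N$ lies in one window. The numbers of observations of $D$ in the windows have means at most $x/\rho$, and these means sum to $O(N)$. For large $N$ we have $x/\rho\le r$. By convexity of $q$, the probability that some window holds at least $r+1$ observations is at most
$$O(N)\,\frac{q(x/\rho)}{x/\rho}=O\big(q(x/\rho)/t_N\big).$$
This tends to zero by (5).

(b) The box $D$ contains a number of disjoint windows of length $t_N$ that is of order $1/t_N$. Their counts are independent, with means at least $\rho x$. By (5), the probability that all of them are at most $r$ tends to zero. □
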